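# How Many Factions Does It Take to Keep a Party Divided? A Sharp Threshold for Wasserstein Gradient Flows of Political Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lanzetti, Hajar, and Dörfler model two competing parties as probability distributions that follow a Wasserstein gradient flow. They prove that parties starting near a stable equilibrium of the point model become homogeneous. We ask how far this local result can be made global when the ideology space is $\mathbb R^d$ and both the electorate and the satisficing function are isotropic Gaussians. We prove that, for every voter tolerance, an attractive equilibrium is either homogeneous or has more than $d(d-1)/2$ factions. With at most $d(d-1)/2$ candidates, of arbitrary masses, both parties become homogeneous from almost every initial condition. This threshold is asymptotically sharp. For all large $d$ and all sufficiently small tolerances, we construct an attractive heterogeneous equilibrium with $(1/2+o(1))d^2$ factions, whose masses are unequal and depend on the tolerance. Both bounds come from the rigidity theory of bipartite frameworks.

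## I. Introduction

Why should the candidates of a party end up agreeing with each other? In the model of Lanzetti, Hajar, and Dörfler [1], they neither attract nor repel one another. They are pulled toward the center by the electorate and pushed away by their opponents. Nevertheless, [1] proves that each party collapses to one ideological position, provided that all its candidates start close to that position.

For other initial conditions there is an evident obstacle: a group of opponents may stand between two factions of the same party. On a line, the factions cannot go around it. With several political issues they can, unless the opponents are numerous enough to cage them and are caged in turn. We determine, to leading order in the number of issues, how many factions such a deadlock requires.

### A. Related Literature

The satisficing model is due to Yang, Abrams, Kernell, and Motter [2], and its distributional version to [1]. The analysis in [1] is one-dimensional and local. Liu and Lin [3] add diffusion, further parties, and seat objectives, and give a linear stability criterion for the centrist state on an interval. Stable sums of delta distributions are well known for one-species interaction equations [4]. We know of no earlier classification or convergence result for the model of [1] with several issues.

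We pass from second-order critical points to almost global convergence in the way that is standard for synchronization on spheres [5]. There the interaction is attractive, and for increasing convex couplings three dimensions suffice for any number of particles. Here the required dimension grows with the number of particles.

Our threshold resembles the Barvinok–Pataki bound [6], [7]. Rank-$d$ factorizations of smooth semidefinite programs with fewer than about $d^2/2$ constraints have no spurious second-order critical points for generic costs [8], and this is essentially tight [9]. These results do not apply here, since our energy is a fixed nonconvex function of the Gram matrix. We borrow from them the idea of perturbing into an unused dimension.

Two further ideas come from rigidity theory. A bipartite framework whose joints lie on a quadric has an explicit infinitesimal flex [10], [11]. An infinitesimally rigid framework with a strictly positive stress stays rigid under one-sided constraints [12].

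### B. Contributions

For the isotropic Gaussian model on $\mathbb R^d$, we prove three results. First, a heterogeneous attractive equilibrium has more than $\binom d2$ factions (Theorem 3). Second, with at most $\binom d2$ candidates, homogenization holds from almost every initial condition, with an explicit limit up to rotation (Theorem 4). Third, when the tolerance and the masses are unrestricted, neither result can be improved by a constant factor as $d\to\infty$ (Theorem 8).

### C. Organization

Section II presents the model. Section III gives the lower bound and the convergence theorem. Section IV constructs the matching example, and Section V concludes. The proofs are in the appendix.

## II. A Distributional Model with Several Issues

We recall the model of [1], with $\mathbb R$ replaced by $\mathbb R^d$, and then define attractivity.

### A. The Model from [1]

After rescaling space and time, the public's ideology is $\rho=\mathcal N(0,I_d)$ and the rate constant is one. A voter at $u$ is satisfied with a candidate at $x$ with probability $\chi(u-x)=e^{-|u-x|^2/(2\sigma^2)}$, where $\sigma>0$ is the tolerance. A voter satisfied with both candidates tosses a coin. Thus, a candidate at $x$ facing an opponent at $y$ receives $f(x)-\frac12g(x,y)$ votes, where

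$$
\begin{aligned}
f(x)&=\int\chi(u-x)\,d\rho(u)=c_1e^{-\omega|x|^2/2},\\
g(x,y)&=\int\chi(u-x)\chi(u-y)\,d\rho(u)=c_2e^{\beta x\cdot y-\alpha(|x|^2+|y|^2)/2}.
\end{aligned}
$$

The constants are

$$
\omega=\frac1{1+\sigma^2},\quad \beta=\frac1{\sigma^2(2+\sigma^2)},\quad \alpha=\frac\beta\omega,\quad c_i=\Big(\frac{\sigma^2}{i+\sigma^2}\Big)^{d/2}.
$$

They satisfy $\alpha>\beta$, $\alpha+\beta=\sigma^{-2}$, and $\alpha-\omega=\beta^2/\alpha$.

The parties are distributions $\mu_1,\mu_2\in\mathcal P_2(\mathbb R^d)$, which evolve by

$$
\partial_t\mu_i+\nabla\cdot(v_i\mu_i)=0,\qquad v_i(x)=\nabla f(x)-\frac12\int\nabla_xg(x,y)\,d\mu_{3-i}(y).\tag{1}
$$

All derivatives of $f$ and $g$ are bounded, so the method of characteristics gives a unique global solution. The negative of the potential used in [1],

$$
E=-\int f\,d\mu_1-\int f\,d\mu_2+\frac12\iint g\,d\mu_1d\mu_2,
$$

is invariant under rotations and does not increase along (1).

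### B. Equilibria and Attractivity

An *equilibrium* is a pair with $v_i=0$ on the support of $\mu_i$. A *faction* is a point of the support of a party, and we count the factions of both parties together. An equilibrium is *homogeneous* if each party has one faction, and *heterogeneous* otherwise.

An equilibrium is *attractive* if there is $\varepsilon>0$ with the following property. Whenever the initial distributions are obtained from it by moving each unit of mass by at most $\varepsilon$, the solution converges in the Wasserstein distance to a rotated copy of it. The initial distributions need not be discrete. For $d=1$ and homogeneous equilibria, this is the conclusion of the convergence theorem of [1].

## III. Homogeneous Parties

Consider distributions $\mu_1=\sum_im_i\delta_{x_i}$ and $\mu_2=\sum_jm_j'\delta_{y_j}$ with finitely many factions. Let

$$
G_i=\sum_jm_j'g(x_i,y_j),\quad w_{ij}=\frac\beta2m_im_j'g(x_i,y_j),\quad \kappa_i=m_i\Big(\frac\alpha2G_i-\omega f(x_i)\Big),
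$$

and define $\kappa_j'$ symmetrically. We write $E''(\xi,\eta)$ for the second derivative of $E$ along $(x_i+t\xi_i,\,y_j+t\eta_j)$ at $t=0$.

**Lemma 1 (Optimality conditions).** *The pair $(\mu_1,\mu_2)$ is an equilibrium if and only if*

$$
\sum_jw_{ij}y_j=\kappa_ix_i,\qquad\sum_iw_{ij}x_i=\kappa_j'y_j.\tag{2}
$$

*With $\ell_{ij}=\xi_i\cdot(\beta y_j-\alpha x_i)+\eta_j\cdot(\beta x_i-\alpha y_j)$, we have*

$$
E''(\xi,\eta)\le\sum_{i,j}w_{ij}\Big(2\xi_i\cdot\eta_j+\frac{\ell_{ij}^2}{\beta}\Big)-\sum_i\kappa_i|\xi_i|^2-\sum_j\kappa_j'|\eta_j|^2.\tag{3}
$$

*At an attractive equilibrium, $E''\ge0$.*

We will look for motions with $\ell_{ij}=0$ that make (3) negative. This requires control of the signs of the $\kappa_i$.

**Lemma 2 (Signs).** *At an equilibrium, suppose that $\kappa_i,\kappa_l\le0$ for two distinct factions $x_i,x_l$. Then $\kappa_i=\kappa_l=0$, $|x_i|=|x_l|$, and $x_i-x_l$ is orthogonal to every $y_j$.*

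So, apart from a degenerate case, at most one faction of each party has the unfavorable sign. This leads to the lower bound.

**Theorem 3 (Lower bound).** *For every $d$ and $\sigma>0$, a finitely supported heterogeneous equilibrium with $E''\ge0$ has more than $\binom d2$ factions. In particular, every heterogeneous attractive equilibrium has more than $\binom d2$ factions.*

The simulations in [1] use finitely many candidates. In that setting, Theorem 3 gives a global result.

**Theorem 4 (Convergence).** *Fix $\sigma>0$ and the positive masses of $N\le\binom d2$ candidates, counted over both parties. For Lebesgue-almost all initial positions in $\mathbb R^{Nd}$, the solution of (1) converges to $(\delta_{y^*},\delta_{-y^*})$ for some $y^*$ with*

$$
|y^*|^2=\frac{2\sigma^2(1+\sigma^2)}{2+\sigma^2}\max\{\ln\Lambda,0\},\qquad\Lambda=\frac{1+\sigma^2}{2\sigma^2}\Big(\frac{1+\sigma^2}{2+\sigma^2}\Big)^{d/2}.\tag{4}
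$$

In words, about $\sqrt{2N}$ issues give $N$ candidates enough room to get around their opponents, however intolerant the voters are. Setting $d=1$ in (4) recovers the equilibrium positions of [1], [2].

## IV. Heterogeneous Parties

We first build a rigid configuration with few points, and then turn it into an equilibrium.

### A. A Rigid Configuration

Fix $q\ge9$ and let $p=\binom q2$. Index the coordinates of $\mathbb R^p$ by the two-element subsets of $\{1,\dots,q\}$, and write $k\sim l$ if $k$ and $l$ are disjoint. A *star* consists of the $q-1$ pairs containing a given element. A *triangle* consists of the three pairs inside a given triple. For $s\in\{\pm1\}^p$, put $s_I=\sum_{k\in I}s_ke_k$. A *block* consists of the sets

$$
A_q=\{\pm e_k\pm e_l:k\sim l\},\qquad B_q=\{s/2\}\cup\{s_I:I\text{ a star or a triangle}\},
$$

where $s$ ranges over $\{\pm1\}^p$. Then $a\cdot b\le1$ for all $a\in A_q$ and $b\in B_q$. We call the pair *tight* if equality holds.

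**Lemma 5 (One block).**

1. *For each $b\in B_q$, the vectors $a$ tight at $b$ span $\mathbb R^p$, and their sum is a positive multiple of $b$.*
2. *If a function on $A_q$ agrees, for each $b$, with a linear function on the vectors tight at $b$, then it is affine.*
3. *Suppose that vectors $\xi_a,\eta_b\in\mathbb R^p$ satisfy $\xi_a\cdot b=a\cdot\eta_b$ for all tight pairs, and that $b\cdot\eta_b$ does not depend on $b$. Then $\xi_a=Sa$ for a skew-symmetric matrix $S$.*

The numbers $\binom q2,\binom{q+1}2,\binom{q+2}2$ have no common divisor. Hence, for all large $d$, we can split $\mathbb R^d$ orthogonally into $r$ blocks $(A^j,B^j)$ of these three sizes. Let $A=\bigcup_jA^j$ and $B=\prod_jB^j$. Then $|A|=O_q(d)$, and $a\cdot y\le1$ on $A\times B$. Since $q\ge9$, we have $|y|^2\le d/4$ on $B$, with equality exactly on the cube $\{\pm\frac12\}^d$.

For $Y\subset B$ we use two notions.

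- A *flex* of $Y$ is a family $(\xi_a)_{a\in A}$ in $\mathbb R^d$ such that, for each $y\in Y$, some $\eta_y\perp y$ satisfies $\xi_a\cdot y=a\cdot\eta_y$ for all $a$ tight at $y$. It is *trivial* if $\xi_a=Sa$ with $S$ skew-symmetric.
- A *stress* on $Y$ is a family of numbers $w_{ay}>0$, indexed by the tight pairs of $A\times Y$, such that

$$
\sum_aw_{ay}a=\lambda_yy,\qquad\sum_yw_{ay}y=\lambda_aa,\qquad\lambda_{-a}=\lambda_a\tag{5}
$$

for some scalars $\lambda_y,\lambda_a$.

The set $B$ is exponentially large, but a small part of it suffices.

**Lemma 6 (Sparse rigid subset).** *There is $Y\subset B$ that carries a stress, has only trivial flexes, and satisfies*

$$
|Y|\le\binom d2+\frac{2d^2}{\binom q2}+O_q(d^{3/2}).
$$

*Moreover, the origin is interior to the convex hull of $Y\cap\{\pm\frac12\}^d$.*

### B. Theoretic Analysis

Up to scaling, we place party 1 near $\{0\}\cup\{da:a\in A\}$ and party 2 near $Y$. When voters are intolerant, each tight pair acts as a compressed strut. The stress balances the pull of the electorate, and rigidity makes the Hessian positive modulo rotations. The next lemma then gives attractivity.

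**Lemma 7 (Attractivity).** *Consider a finitely supported equilibrium with $E''\ge0$, at which the kernel of $E''$ consists of the infinitesimal rotations. Suppose that its factions still span $\mathbb R^d$ after any one of them is deleted. Then it is attractive.*

**Theorem 8 (Sharpness).** *For every $\delta>0$ there is $d_0$ such that the following holds. For every $d\ge d_0$ and all sufficiently small $\sigma$ (depending on $d$ and $\delta$), system (1) has an attractive equilibrium with at most $(\frac12+\delta)d^2$ factions, in which neither party is a delta distribution.*

Let $n(d)$ be the least number of factions of a heterogeneous attractive equilibrium, over all tolerances and masses. Theorems 3 and 8 give

$$
\binom d2<n(d)\le\Big(\frac12+o(1)\Big)d^2 .
$$

Now take one candidate per faction of the example, with the corresponding mass. An open set of initial positions then fails to homogenize, so the bound on $N$ in Theorem 4 is also asymptotically sharp.

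### C. Discussion

We note three limits of these results. First, they concern the isotropic model with several issues and give no information for $d\le2$. Second, the masses in Theorem 8 are unequal, and some tend to zero as powers of $\sigma$. We do not know whether the threshold is the same for candidates of equal mass. Third, the example needs very intolerant voters. By (4), in high dimension this is already true of polarization between homogeneous parties.

## V. Conclusion

In the isotropic Gaussian model with $d$ issues, the homogenization found in [1] is almost global for up to $\binom d2$ candidates. For suitable masses and small tolerance, it fails with $(1+o(1))\binom d2$ candidates. The exact value of $n(d)$, the case of equal masses, and the existence of heterogeneous attractive equilibria for $d=2$ remain open.

## Appendix

### A. Proofs for Section III

**Proof of Lemma 1.** Differentiation gives $-m_iv_1(x_i)=\nabla_{x_i}E=\sum_jw_{ij}y_j-\kappa_ix_i$, and similarly for $y_j$. This proves (2). Along the given line,

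$$
g''=g\,\big(\ell_{ij}^2+2\beta\xi_i\cdot\eta_j-\alpha|\xi_i|^2-\alpha|\eta_j|^2\big),\qquad -f''=\omega f|\xi_i|^2-\omega^2f\,(x_i\cdot\xi_i)^2 .
$$

Summing, and dropping the last term for both parties, gives (3). Finally, $E$ is continuous, rotation invariant, and nonincreasing along (1). Hence an attractive equilibrium minimizes $E$ among nearby positions. ∎

**Proof of Lemma 2.** The function $\psi(x)=\ln\sum_jm_j'e^{\beta x\cdot y_j-\alpha|y_j|^2/2}$ is convex. Equation (2) reads $\nabla\psi(x_i)=\lambda_ix_i$, where

$$
\lambda_i=\frac{2\kappa_i}{m_iG_i}=\alpha-\frac{2\omega c_1}{c_2}\exp\Big(\frac{\alpha-\omega}2|x_i|^2-\psi(x_i)\Big).\tag{6}
$$

Order the two factions so that $\Delta=\frac12(|x_l|^2-|x_i|^2)\ge0$, and let $D=\frac12|x_l-x_i|^2>0$. By convexity,

$$
\lambda_i(\Delta-D)\le\psi(x_l)-\psi(x_i)\le\lambda_l(\Delta+D)\le0 .
$$

Since $\alpha>\omega$, (6) gives $\lambda_l\le\lambda_i$. Therefore $0\le(\lambda_i-\lambda_l)\Delta\le(\lambda_i+\lambda_l)D$, which forces $\lambda_i=\lambda_l=0$. Then $\psi(x_i)=\psi(x_l)$, and (6) gives $\Delta=0$.

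Both points minimize $\psi$, so $\psi$ is constant on the segment between them. Its first two derivatives along the segment are the mean and the variance of $\beta(x_l-x_i)\cdot y_j$ under positive weights. Hence all these numbers vanish. ∎

**Proof of Theorem 3.** Let $n\ge3$ be the number of factions. We may assume $d\ge3$. Let $\mathcal X=\operatorname{span}\{x_i\}$ and $\mathcal Y=\operatorname{span}\{y_j\}$. The statements below also hold with the parties exchanged.

*Step 1: if a unit vector $e$ is orthogonal to $\mathcal Y$ and to $x_i$, then $\kappa_i<0$.* Take $\xi_i=e$, $\eta_1=\tau e$, and all other velocities zero. All the $\ell$'s are $O(\tau)$, so (3) gives $0\le-\kappa_i+2w_{i1}\tau+O(\tau^2)$. A small negative $\tau$ proves the claim.

*Step 2: reduction to $\mathcal X=\mathcal Y=\mathbb R^d$.* Suppose that $\dim\mathcal Y\le d-2$. Then every $\kappa_i$ is negative, so party 1 has one faction by Lemma 2. Thus $\dim\mathcal X\le1\le d-2$, and party 2 also has one faction, a contradiction. Hence both spans have dimension at least $d-1$. In particular $n\ge4$, which settles $d=3$.

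Let $d\ge4$ and suppose that $\dim\mathcal Y=d-1$. If $x_i\in\mathcal Y$, then $\kappa_i<0$ by Step 1. Otherwise $\kappa_i=0$ by (2). By Lemma 2, all the $x_i$ have the same norm and lie on one line orthogonal to $\mathcal Y$. So there are at most two of them, and $\dim\mathcal X\le2\le d-2$, a contradiction.

*Step 3: the quadric flex.* Since $\mathcal Y=\mathbb R^d$, Lemma 2 lets us label the factions so that $\kappa_i>0$ for $i\ne1$. The symmetric matrices $M$ with $Mx_1=0$ form a space of dimension at least $\binom d2$. If $n\le\binom d2$, this space contains some $M\ne0$ with $z\cdot Mz=0$ at each of the other $n-1$ factions $z$.

Put $\xi_i=Mx_i$ and $\eta_j=-My_j$. Then $\ell_{ij}=0$, and (2) gives

$$
\sum_{i,j}w_{ij}Mx_i\cdot My_j=\sum_i\kappa_i|Mx_i|^2=\sum_j\kappa_j'|My_j|^2 .
$$

By (3), $E''\le-4\sum_{i\ne1}\kappa_i|Mx_i|^2$. This is negative because $\mathcal X=\mathbb R^d$, a contradiction. ∎

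**Proof of Theorem 4.** Since $N\ge2$, we have $d\ge3$. The candidates follow the gradient flow of the analytic function $E$ in the mass-weighted Euclidean metric.

*Step 1: trajectories are bounded.* Let $h(u)=1-\frac12\int\chi(u-y)\,d\mu_2(y)\in[\frac12,1]$. Then

$$
v_1(x)=\sigma^{-2}f(x)\,\mathbb E[(U-x)h(U)],\qquad U\sim\mathcal N(\omega x,\omega\sigma^2I_d).
$$

The radial component is at most $\sigma^{-2}f(x)\big(1-\frac12(1-\omega)|x|\big)$, which is negative for large $|x|$. The same holds for $v_2$.

*Step 2: almost every limit is homogeneous.* Bounded gradient trajectories of an analytic function converge to a critical point [13]. For a $C^1$ map with everywhere invertible derivative, the points whose iterates converge to a fixed point with an eigenvalue of modulus greater than one form a null set [14]. Apply this to the time-one map. For almost all initial positions, the Hessian at the limit is positive semidefinite. Moving coincident candidates of each party together shows that $E''\ge0$ for the factions. By Theorem 3, the limit has the form $(\delta_x,\delta_y)$.

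*Step 3: the limit satisfies (4).* Step 1 of the preceding proof gives $\kappa_1,\kappa_1'<0$. By (2), either $x=y=0$, or $x\neq0$ and $y=-\tau x$ with $\tau>0$. In the first case, (3) with $\eta=-\xi$ gives $(\alpha+\beta)c_2\le2\omega c_1$, that is, $\Lambda\le1$. In the second case, (2) becomes

$$
2\omega f(x)=(\alpha+\beta\tau)g(x,y),\qquad2\omega f(y)=(\alpha+\beta/\tau)g(x,y).\tag{7}
$$

Suppose that $\tau>1$. Dividing these equations and using $\ln u\ge1-1/u$, we get

$$
\frac\omega2(\tau^2-1)|x|^2=\ln\frac{\alpha+\beta\tau}{\alpha+\beta/\tau}\ge\frac{\beta(\tau^2-1)}{\tau(\alpha+\beta\tau)}\ge\frac{\beta^2(\tau^2-1)}{(\alpha+\beta\tau)^2}.
$$

Since $c_1>c_2$ and $\alpha-\omega=\beta^2/\alpha$, it follows that

$$
\frac{f(y)}{g(x,y)}=\frac{c_1}{c_2}\exp\frac{(\alpha+\beta\tau)^2|x|^2}{2\alpha}\ge e^{\alpha/\omega-1}\ge\frac\alpha\omega .
$$

Then (7) gives $\beta/\tau\ge\alpha$, which is false. By symmetry $\tau<1$ is impossible too. For $\tau=1$, (7) reads $(\sigma^{-2}-\omega/2)|x|^2=\ln\Lambda$, which is (4). ∎

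### B. Proofs for Section IV

**Proof of Lemma 5.** Given an index $k$ and two other indices $h,h'$, there are $l,l'\notin\{h,h'\}$ such that $k,l,l'$ are pairwise disjoint. Indeed, four elements outside $k$ can be split into two pairs in three ways. We use such triples through the identity

$$
2u_k=(u_k+u_l)+(u_k+u_{l'})-(u_l+u_{l'}).\tag{8}
$$

*Part 1.* The vectors tight at $s/2$ are $s_ke_k+s_le_l$ with $k\sim l$. They span by (8). The vectors tight at $s_I$ are $s_ke_k\pm e_l$ with $k\in I$ and $l\sim k$. They span because every $l\notin I$ is disjoint from some $k\in I$. The claim on sums holds because the graph $\sim$ is regular.

*Part 2.* Call the function $\zeta$. Write $\zeta(a)=a\cdot v(s)$ for $a$ tight at $s/2$, and put $u_k(s)=s_kv_k(s)$. For $k\sim l$, the sum $u_k+u_l=\zeta(s_ke_k+s_le_l)$ depends only on $s_k,s_l$. By (8), $u_k$ depends only on $s_k$, say $u_k=\gamma_k+\tau_ks_k$.

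Taking $b=s_I$ with $k\in I$ and $s_k=1$ shows that $\zeta(e_k+e_l)+\zeta(e_k-e_l)$ does not depend on $l\sim k$. Any two indices have a common neighbor, so all the $\gamma_l$ equal one number $\gamma$. Hence $\zeta(a)=2\gamma+\tau\cdot a$.

*Part 3, Step 1: the cube.* Put $u_k(s)=s_k(\eta_{s/2})_k$. For $a=s_ke_k+s_le_l$, we have $u_k+u_l=\frac12\xi_a\cdot s$, which is affine in the other signs when $s_k,s_l$ are fixed. By (8), no monomial in the multilinear expansion of $u_k$ contains two signs other than $s_k$. Thus

$$
2u_k=\sum_hT_{kh}s_ks_h+\tau_k's_k+\sum_{h\ne k}\pi_{kh}s_h ,
$$

and $(\xi_a)_h=T_{kh}s_k+T_{lh}s_l+\pi_{kh}+\pi_{lh}$ for $h\ne k,l$.

Fix $h$. Let $k\ne h$ intersect $h$, and let $I$ be the star containing both. For $s_k=1$ and $l\sim k$,

$$
(\xi_{e_k+e_l}+\xi_{e_k-e_l})\cdot s_I=2(\eta_{s_I})_k .
$$

The coefficient of $s_h$ shows that $\pi_{lh}$ is constant on $\{l:l\sim k\}$. As $k$ varies, these sets intersect pairwise and cover all $l\ne h$. So we may write $\pi_{lh}=\frac12\pi_h$. For a suitable vector $\tau$, the pair

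$$
\eta_b^0=Tb+\tau+(\pi\cdot b)b,\qquad\xi_a^0=T^\top a+\pi+(\tau\cdot a)a
$$

then satisfies $\eta^0=\eta$ on the cube. It also satisfies $\xi_a^0\cdot b=a\cdot\eta_b^0$ for all tight pairs.

*Step 2: the remainder.* Let $\tilde\xi=\xi-\xi^0$ and $\tilde\eta=\eta-\eta^0$. For $a=s_ke_k+s_le_l$, the vector $\tilde\xi_a$ is orthogonal to all cube points tight at $a$. Hence

$$
\tilde\xi_a=\varphi_{kl}(s_k,s_l)(s_ke_k-s_le_l),\qquad\varphi_{kl}(s_k,s_l)=-\varphi_{lk}(s_l,s_k).
$$

For $k\in I$, $l\sim k$, and both values of $s_l$, the equation at $s_I$ is

$$
\varphi_{kl}(s_k,s_l)=s_k(\tilde\eta_{s_I})_k+s_l(\tilde\eta_{s_I})_l .\tag{9}
$$

So $\frac12[\varphi_{kl}(s_k,1)-\varphi_{kl}(s_k,-1)]=(\tilde\eta_{s_I})_l$. Two distinct intersecting neighbors $k,k'$ of $l$ lie in a common star, so the left side is the same for $(k,s_k)$ and $(k',s_{k'})$, whatever the signs. Chains of intersecting pairs connect all neighbors of $l$. Hence the left side is a number $\varrho_l$ that depends only on $l$.

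By antisymmetry, $\varphi_{kl}=\varrho_ls_l-\varrho_ks_k+\gamma_{kl}$ with constants $\gamma_{kl}=-\gamma_{lk}$. By (9), $\gamma_{kl}$ does not depend on $l$, so it vanishes by (8). Thus $(\tilde\eta_{s_I})_k=-\varrho_k$ for $k\in I$.

*Step 3: the condition $b\cdot\eta_b=c$.* We compare monomials in the signs. On the cube we obtain $T_{kh}=-T_{hk}$ for $k\ne h$, and $\tau+\frac p4\pi=0$. On the points $s_I$ we obtain

$$
\tau_k+|I|\pi_k=\varrho_k\quad(k\in I),\qquad\sum_{k\in I}T_{kk}=c .
$$

Each $k$ lies in a triangle and in a star, and these have different sizes. Hence $\pi=0$, so $\tau=\varrho=0$ and $\tilde\xi=0$.

Adding the equations of the triples $123$ and $124$ and subtracting those of $134$ and $234$ gives $T_{kk}=T_{ll}$ for $k=\{1,2\}$ and $l=\{3,4\}$. The same holds for all $k\sim l$, so $T_{kk}=c/3$ for all $k$. The stars then force $c=0$. Thus $T$ is skew-symmetric and $\xi_a=T^\top a$. ∎

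**Proof of Lemma 6.** The proof has five steps.

*Step 1: stresses from measures.* By Lemma 5(1), each $y\in B$ can be written as $y=\sum_a\theta_a(y)a$. Here $\theta_a(y)=0$ unless $a$ is tight at $y$, and $\theta_a(y)$ takes one positive value on the tight vectors of each block. For a probability measure $\nu$ on $B$, put $w_{ay}=\nu(y)\theta_a(y)$. This is a stress on the support of $\nu$ in the following two cases.

- (a) The measure $\nu$ is supported on the cube, and any three signs are independent and uniform. Then the mean of $y$, given that $a$ is tight, is $a/2$.
- (b) The blocks are pairwise independent, and the law of each is invariant under sign changes and permutations of its underlying set. Then, for $a=s_ke_k+s_le_l$, the vector $\sum_yw_{ay}y$ has no component in the other blocks. It is fixed by the sign changes outside $\{k,l\}$ and by a symmetry exchanging $s_ke_k$ with $s_le_l$. So it is a multiple of $a$.

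In both cases $\lambda_{-a}=\lambda_a$. The numbers $\lambda_a$ are the same for all measures in (a), and they depend only on the block marginals in (b).

*Step 2: a small measure of type (a).* Choose $d$ distinct points in an $\mathbb F_2$-vector space with fewer than $2d$ elements. Evaluating all affine functions at these points gives a group $C\subset\{\pm1\}^d$ with $|C|\le4d$ and $\pm\mathbf 1\in C$. Under the uniform measure $u_C$, any three signs are independent and uniform. In particular, the origin is interior to the convex hull of $C$.

Let $D_2$ be the set of sign vectors with exactly two entries $-1$, and $D_1$ the set with exactly one entry $+1$. Let $\varsigma$ give weight $1$ to each point of $D_2$ and weight $d-4$ to each point of $D_1$. Write $M_i$ for the $\varsigma$-integral of a product of $i$ distinct signs. The sum of $s_1-s_1s_2s_3$ is $4(d-4)$ over $D_2$ and $-4$ over $D_1$, so $M_1=M_3$. Hence $\varsigma$ has the same moments up to order three as

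$$
\varsigma'=\tfrac12(M_2+M_1)\delta_{\mathbf 1}+\tfrac12(M_2-M_1)\delta_{-\mathbf 1}+(M_0-M_2)u_C .
$$

For small $\varepsilon>0$, $u_C+\varepsilon(\varsigma-\varsigma')$ is a probability measure with support $C\cup D_1\cup D_2$. Its image $\nu_1$ under $s\mapsto s/2$ is of type (a) and has at most $\binom d2+5d$ atoms.

If $T$ has zero diagonal and $y\cdot Ty=0$ on the support of $\nu_1$, then $T$ is skew-symmetric. Indeed, $s\cdot Ts$ is even, so it vanishes at all sign vectors with at most two entries $-1$. Its mixed difference at $\mathbf 1$ in the coordinates $k,l$ is $4(T_{kl}+T_{lk})$.

*Step 3: a small measure of type (b).* Let $\mathbb F$ be a finite field of characteristic two, sufficiently large in terms of $q$. For a block of dimension $p$, map $\mathbb F$ onto $B^j$ so that each point outside the cube has $2^p$ preimages and the cube points share the rest equally. The image of the uniform measure is invariant and has full support.

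Let $Q$ be the least positive power of $|\mathbb F|$ with $Q^2\ge r$. We use the classical elliptic quadric. Assign to the blocks distinct vectors

$$
(1,u,u^{Q+1})\in\mathbb F\times\mathbb F_{Q^2}\times\mathbb F_Q .
$$

Any three are linearly independent over $\mathbb F$. Otherwise $u_3=(1-t)u_1+tu_2$ for some $t\in\mathbb F\setminus\{0,1\}$, and the last coordinate gives $t(1-t)(u_1-u_2)^{Q+1}=0$, which is false.

Evaluate a uniformly random $\mathbb F$-linear functional at these vectors, and apply the maps above. The resulting law $\nu_2$ on $B$ is of type (b) and has $O_q(d^{3/2})$ atoms. Under it, any three blocks are independent.

*Step 4: flexes.* Let $Y_0$ be the support of $\nu_1+\nu_2$. Let $F$ be its space of flexes and $F_0$ the subspace of trivial ones. Fix $\xi\in F$, a point $b\in B^j$, and a coordinate $h$ outside block $j$. Under $\nu_2$,

$$
\mathbb E[y_h\,y\mid y^j=b]=\mathbb E[y_h^2]\,e_h .
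$$

Multiply $\xi_a\cdot y=a\cdot\eta_y$ by $y_h$ and take this conditional expectation. It follows that $a\mapsto(\xi_a)_h$ agrees with a linear function on the vectors of $A^j$ tight at $b$. By Lemma 5(2), there is a unique decomposition

$$
\xi_a=Ta+\tau^j+\xi_a'\qquad(a\in A^j),\tag{10}
$$

where $T$ has zero diagonal blocks, $\tau^j$ is orthogonal to block $j$, and $\xi_a'$ lies in block $j$.

If all $\tau^j$ and $\xi'_a$ vanish, then $y\cdot Ty=\sum_a\theta_a(y)\,\xi_a\cdot y=y\cdot\eta_y=0$ on $Y_0$. So $\xi$ is trivial by Step 2. Therefore

$$
\dim F/F_0\le rd+O_q(d)\le d^2\Big/\binom q2+O_q(d).\tag{11}
$$

Next, we show that every flex of the whole set $B$ is trivial. For $a\in A^j$ tight at $y$, (10) gives

$$
\xi_a'\cdot y^j=a\cdot\big(\eta_y-T^\top y-(\tau^j\cdot y)y^j\big).
$$

So for each $b\in B^j$ there is $\eta_b'$ in block $j$ with $\xi_a'\cdot b=a\cdot\eta_b'$ for all $a\in A^j$ tight at $b$. Summing the flex equations with weights $\theta_a(y)$, and using $\sum_{a\in A^j}\theta_a(y)=|y^j|^2$, we get

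$$
0=y\cdot Ty+\sum_j|y^j|^2\,\tau^j\cdot y+\sum_jy^j\cdot\eta'_{y^j}\qquad(y\in B).
$$

On $B^j$, the constant function, the coordinates, and the squared norm are linearly independent. Comparing terms that involve two blocks gives $T+T^\top=0$ and $\tau^j=0$. Each $y^j\cdot\eta'_{y^j}$ is then constant, and Lemma 5(3) shows that $\xi$ is trivial.

*Step 5: removing the remaining flexes.* For $y\in B$, let $\Theta(y)$ be the set of positive vectors $\theta$, indexed by the $a$ tight at $y$, with $\sum_a\theta_aa=y$. It contains $\theta(y)$ and is open in the affine space of all solutions of this equation. Put $L_{y,\theta}(\xi)=\sum_a\theta_a\,\xi_a\cdot y$. By linear duality, the flex condition at $y$ holds if and only if $L_{y,\theta}(\xi)=0$ for all $\theta\in\Theta(y)$.

Let $\nu^*$ be the sum of the uniform measure on the cube and the product of the marginals of $\nu_2$. It has support $B$, and it gives the same $\lambda_a$ as $\nu_1+\nu_2$. Hence

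$$
\sum_{y\in B}\nu^*(y)L_{y,\theta(y)}=\sum_{y\in Y_0}(\nu_1+\nu_2)(y)L_{y,\theta(y)},
$$

and this functional vanishes on $F$.

Suppose that $\xi\in F$ satisfies $L_{y,\theta}(\xi)\ge0$ for all $y\in B$ and $\theta\in\Theta(y)$. Then $L_{y,\theta(y)}(\xi)=0$ for all $y$, and by openness all $L_{y,\theta}(\xi)$ vanish. By Step 4, $\xi\in F_0$. Thus the $L_{y,\theta}$ positively span the dual of $F/F_0$.

By Steinitz's theorem, a positively spanning set of an $n$-dimensional space contains a positively spanning subset of size at most $2n$; see [15]. Choose such functionals $L_{y_i,\theta^i}$ and let $Y=Y_0\cup\{y_i\}$. Then $Y$ has only trivial flexes, and Steps 2 and 3 together with (11) give the bound on $|Y|$.

Some combination of the $L_{y_i,\theta^i}$ with all coefficients positive vanishes on $F$. It therefore equals a linear combination of functionals $L_{y,\theta}$ with $y\in Y_0$. Subtracting the two combinations gives numbers $w'_{ay}$ on the tight pairs of $A\times Y$ such that $\sum_yw'_{ay}y=0$, $\sum_aw'_{ay}a\in\mathbb Ry$, and $w'_{ay}>0$ for $y\notin Y_0$. Adding a small multiple of $w'$ to the stress of $\nu_1+\nu_2$ gives a stress on $Y$. ∎

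**Proof of Lemma 7.** Split the initial distributions into clouds, one for each faction, with that faction's mass and within distance $\varepsilon$ of it.

By the spanning assumption, a nonzero displacement of a single faction is not an infinitesimal rotation. So the diagonal blocks of the Hessian are positive definite. Members of one party do not interact, so these blocks are $-m_iDv_1(x_i)$ and $-m_j'Dv_2(y_j)$. By continuity there are $\varepsilon_0,c>0$ such that, as long as every cloud stays within $\varepsilon_0$ of its faction, its diameter is at most $2\varepsilon e^{-ct}$.

During this time, the vector $z$ of barycenters satisfies $\dot z=-\nabla E(z)+O(\varepsilon e^{-ct})$ in the mass-weighted metric. Let $\varrho$ be the distance from $z$ to the orbit of the equilibrium under rotations. This orbit consists of critical points, and the Hessian is positive definite on its normal spaces. After decreasing $\varepsilon_0$ and $c$, we therefore have, for almost all $t$,

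$$
\dot\varrho\le-c\varrho+O(\varepsilon e^{-ct}),\qquad|\nabla E(z)|=O(\varrho).
$$

Hence $\varrho$ and $|\dot z|$ are $O(\varepsilon e^{-ct/2})$, and every cloud stays within $O(\varepsilon)$ of its faction. For small $\varepsilon$, the estimates thus hold for all times. The barycenters converge to a point of the orbit, and the diameters tend to zero. ∎

**Proof of Theorem 8.** Choose $q\ge9$ with $2/\binom q2<\delta$. For large $d$, Lemma 6 gives $Y$ with $1+|A|+|Y|\le(\frac12+\delta)d^2$. From now on, $d$ is fixed.

*Step 1: a balanced framework.* The factions $v$ of party 1 have reference positions $z_0=0$ and $z_a=da$ for $a\in A$. Those of party 2 have $z_y=y$ for $y\in Y$. Define

$$
\phi_0=2d^2-2d,\qquad\phi_a=0,\qquad\phi_y=\frac d4-|y|^2\ge0,\qquad H=\phi_0+\frac d4 .
$$

For $v$ in party 1, let $h_{vy}=\frac12(\phi_v+\phi_y+|z_v-z_y|^2-H)$. Then $h_{0y}=0$ and $h_{ay}=d(1-a\cdot y)\ge0$. We call $vy$ a *contact* if $h_{vy}=0$.

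Let $w$ be the stress on $Y$. Taking inner products in (5) gives $\sum_yw_{ay}=2\lambda_a$ and $\sum_aw_{ay}=\lambda_y|y|^2$, so all the $\lambda$'s are positive. Put $\bar m_0=0$ and $\bar m_a=(2-1/d)\lambda_a$, and scale $w$ so that $\sum_a\bar m_a=1$. Choose a probability vector $(\bar m_y)$ with mean zero that is positive exactly on the cube points of $Y$. This is possible by the last claim of Lemma 6. Then $\sum_v\bar m_vz_v=0$, and $\bar m_v>0$ exactly when $\phi_v=0$.

Put $w_{0y}=\bar m_y+\lambda_y(d-|y|^2)>0$. For every faction $v$ of either party,

$$
\sum_{v'\text{ in contact with }v}w_{vv'}(z_v-z_{v'})=\bar m_vz_v .\tag{12}
$$

For $v\ne0$ this follows from (5). For $v=0$ it follows because both sides sum to zero over all $v$.

*Step 2: the framework is rigid.* For displacements $\zeta=(\zeta_v)$, let $R_{vy}(\zeta)=(z_v-z_y)\cdot(\zeta_v-\zeta_y)$. Suppose that $R_{vy}(\zeta)=0$ on all contacts. After subtracting a translation, $\zeta_0=0$, and so $\zeta_y\perp y$. The other equations say that $\xi_a=(a\cdot\zeta_a)a-\zeta_a/d$ is a flex of $Y$, with $\eta_y=\zeta_y$.

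Thus $\xi_a=-Sa$ with $S$ skew-symmetric. From $a\cdot\xi_a=0$ we get $a\cdot\zeta_a=0$, so $\zeta_a=Sz_a$. The vectors tight at $y$ span $\mathbb R^d$, so also $\zeta_y=Sz_y$.

Fix a linear complement $\mathcal Z$ of the translations and infinitesimal rotations of $z$. We have shown that $\zeta\mapsto(R_{vy}(\zeta))_{\text{contacts}}$ is injective on $\mathcal Z$.

*Step 3: small tolerance.* Define $K$ by $e^{KH/2}=c_2/(4c_1\sigma^2)$. As $\sigma\to0$, we have $c_2/c_1\to2^{-d/2}$. So $K\to\infty$, and $\sigma^2$ is exponentially small in $K$.

Give faction $v$ the mass $m_v=e^{-K\phi_v/2}$ if $\phi_v>0$. Divide the remaining mass of each party in proportion to $\bar m_v$. Then $m_v-\bar m_v$ is exponentially small in $K$, and $m_ve^{K\phi_v/2}$ tends to a limit $\hat m_v>0$. Place faction $v$ at $\sigma\sqrt{2K}\,Z_v$, where

$$
Z_v=z_v+\frac u{\sqrt K}+\frac{\zeta_v}K,\qquad(u,\zeta)\in\mathbb R^d\times\mathcal Z .
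$$

At these positions,

$$
f=c_1e^{-\omega\sigma^2K|Z_v|^2},\qquad g=c_2\exp\Big(-\frac K2|Z_v-Z_y|^2-\frac{\sigma^2K}{2(2+\sigma^2)}|Z_v+Z_y|^2\Big).
$$

Consequently, with errors that tend to zero in $C^2$ on bounded sets of $(u,\zeta)$,

$$
\frac{E+2c_1}{2c_1\sigma^2}=\frac K2\sum_v\bar m_v|Z_v|^2+\sum_{v,y}\hat m_v\hat m_y\,e^{-Kh_{vy}-R_{vy}(\zeta)}+o(1).
$$

The first sum runs over all factions and the second over pairs of opposing factions. We now use $\sum_v\bar m_v=2$, $\sum_v\bar m_vz_v=0$, and (12). Up to an additive constant that depends on $K$, the right side converges in $C^2$ on bounded sets to

$$
\mathcal E(u,\zeta)=|u|^2+\sum_{\text{contacts}}\Big(w_{vy}R_{vy}(\zeta)+\hat m_v\hat m_y\,e^{-R_{vy}(\zeta)}\Big).
$$

As a function of $R_{vy}$, each summand has positive second derivative and tends to $+\infty$ in both directions. By Step 2, $\mathcal E$ has a minimum with positive definite Hessian. Hence, for all small $\sigma$, the restriction of $E$ to this affine family of positions has a local minimum $Z^\sigma$ with positive definite Hessian, and $Z^\sigma\to z$.

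The infinitesimal rotations of $z$ form a space of dimension $\binom d2$ that is complementary to the directions of the family. For small $\sigma$, the same is true at $Z^\sigma$. By rotation invariance, $Z^\sigma$ is therefore a critical point of $E$ among all positions, that is, an equilibrium. Its Hessian annihilates the infinitesimal rotations and is positive definite on a complement of them.

Each party spans $\mathbb R^d$, so Lemma 7 shows that the equilibrium is attractive. Party 1 has $|A|+1$ factions and party 2 has $|Y|$. ∎

## References

[1] N. Lanzetti, J. Hajar, and F. Dörfler, "Modeling of political systems using Wasserstein gradient flows," arXiv:2209.05382, 2022.

[2] V. C. Yang, D. M. Abrams, G. Kernell, and A. E. Motter, "Why are U.S. parties so polarized? A 'satisficing' dynamical model," *SIAM Review*, vol. 62, 2020.

[3] J. Liu and W. Lin, "A dynamic model of party differentiation under electoral competition," arXiv:2609.26568, 2026.

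[4] K. Fellner and G. Raoul, "Stable stationary states of non-local interaction equations," *Math. Models Methods Appl. Sci.*, vol. 20, 2010.

[5] C. Criscitiello, Q. Rebjock, A. D. McRae, and N. Boumal, "Synchronization on circles and spheres with nonlinear interactions," arXiv:2405.18273, 2024.

[6] A. I. Barvinok, "Problems of distance geometry and convex properties of quadratic maps," *Discrete Comput. Geom.*, vol. 13, 1995.

[7] G. Pataki, "On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues," *Math. Oper. Res.*, vol. 23, 1998.

[8] N. Boumal, V. Voroninski, and A. S. Bandeira, "Deterministic guarantees for Burer–Monteiro factorizations of smooth semidefinite programs," *Comm. Pure Appl. Math.*, vol. 73, 2020.

[9] I. Waldspurger and A. Waters, "Rank optimality for the Burer–Monteiro factorization," *SIAM J. Optim.*, vol. 30, 2020.

[10] E. D. Bolker and B. Roth, "When is a bipartite graph a rigid framework?" *Pacific J. Math.*, vol. 90, 1980.

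[11] W. Whiteley, "Infinitesimal motions of a bipartite framework," *Pacific J. Math.*, vol. 110, 1984.

[12] B. Roth and W. Whiteley, "Tensegrity frameworks," *Trans. Amer. Math. Soc.*, vol. 265, 1981.

[13] S. Łojasiewicz, "Sur les trajectoires du gradient d'une fonction analytique," *Seminari di Geometria 1982–1983*, Università di Bologna, 1984.

[14] J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, and B. Recht, "First-order methods almost always avoid strict saddle points," *Math. Program.*, vol. 176, 2019.

[15] C. Davis, "Theory of positive linear dependence," *Amer. J. Math.*, vol. 76, 1954.
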